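# The Capacity Limit of Flat-Prior Posterior Sampling for Identifying Few Clusters among Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the optimal posterior error exponent for fixed-budget clustering extends when the number $N$ of items grows with the budget $T$. A queried pair answers positively with unknown probability $p>1/2$ inside a cluster and $q<1/2$ across clusters. For fixed $N$, recent work identifies the optimal exponent $\Gamma^*$ and attains it with uniform priors. We keep these priors, fix $p$ and $q$, and let the true partition have between $2$ and $o(\log N)$ clusters. We prove that posterior concentration has a sharp threshold at $T=N\log N/C$. Here $C$ is the Shannon capacity of the response channel if $p+q\le1$, and the Bernoulli divergence $d(p,1/2)$ otherwise. Below the threshold, the posterior mass of the truth vanishes under every adaptive sampling rule, even one that knows the instance. Above it, the optimal exponent is an explicit fraction of $\Gamma^*$, which our algorithm approaches arbitrarily closely without knowing $p$ or $q$. This fraction jumps at the threshold and tends to one only when $T/(N\log N)\to\infty$. In the same regime, allocations that are optimal for $\Gamma^*$ can miss the threshold by an arbitrarily large factor.

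## 1 Introduction

In crowdsourced clustering, a learner recovers a partition by asking noisy annotators whether two items belong together (Chen et al., 2023). The noise levels and the number of clusters are usually unknown. Teo et al. (2026) describe the difficulty of this task by a max–min Kullback–Leibler (KL) value $\Gamma^*$. They show that it is determined by the alternatives that merge two clusters or split one.

Anonymous (2027) gives this value a Bayesian meaning, following Russo (2020) and Li et al. (2024). For a fixed instance, no sampling rule makes the posterior error decay faster than $e^{-(1+o(1))T\Gamma^*}$. Their algorithm PSPCI attains this rate with uniform priors on the partition and the two response probabilities, and it recommends a posterior draw.

These theorems let $T\to\infty$ with $N$ fixed. With many items, the budget is often smaller than the number of pairs. We determine how small it can be before the exponent $\Gamma^*$ becomes unattainable, and what replaces it.

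The obstruction comes from partitions far from the truth. A uniformly random partition separates almost every queried pair, so it explains all responses as flips of one coin. Because the between-cluster probability is unknown, the bias of this coin can be fitted to the data. Each such partition fits poorly, but there are $N^{(1-o(1))N}$ of them. Outweighing them is a design problem whose value is a channel capacity.

Our contributions concern fixed $p,q$, true partitions with between $2$ and $o(\log N)$ clusters of arbitrary sizes, and a class of flat priors that includes those of PSPCI.

- **A universal lower bound.** For every sampling rule, the posterior mass of the truth vanishes below $T=N\log N/C$. Above this budget, the posterior error exponent is at most an explicit fraction $\Phi$ of $\Gamma^*$.
- **A matching algorithm.** We attain the fraction $\Phi$ above the threshold, and the optimal decay of the true partition's mass below it, both up to arbitrarily small slack.
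- **Two separations.** There are budgets at which the posterior mode can be correct while a posterior draw fails under every rule. If $p+q<1$, optimality for $\Gamma^*$ is incompatible with reaching the threshold.

## 2 Problem Setting

Let $c^*$ be a partition of $[N]$ into $M$ clusters, fix $0<q<1/2<p<1$, and write $\theta^*=(c^*,p,q)$. A pair is a *within pair* if $c^*$ joins its items and a *between pair* otherwise. In round $t\le T$, the learner chooses a pair $e_t$ using the past and its own randomness. It observes a fresh response $Y_t\sim\mathrm{Bernoulli}(\mu_{e_t}(\theta^*))$. Here $\mu_e(c,p',q')$ equals $p'$ if $c$ joins $e$ and $q'$ otherwise. Pairs may be repeated. Let $X_T$ be the fraction of queries made on between pairs.

**Posterior error.** The prior is the product of a distribution $\varrho$ on partitions and the uniform distributions on $p'\in(1/2,1)$ and $q'\in(0,1/2)$. Write $L(c,p',q')$ for the likelihood of the $T$ responses and $m(c)$ for its prior average over $(p',q')$. The posterior is $\Pi_T(c)\propto\varrho(c)m(c)$. With $\alpha_T:=\Pi_T(c^*)$, the posterior error is $1-\alpha_T$.

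All limits take $N\to\infty$. "With high probability" (w.h.p.) and $o_P$ refer to the data-generating law. Logarithms are natural.

**Assumption 1.** We have $2\le M=o(\log N)$ and $T/(N\log N)\to\tau\in(0,\infty]$. The prior is *flat*: for some $\omega_N=N^{o(1)}$, we have $\varrho(c)\le\omega_N\varrho(c')$ whenever $c$ and $c'$ differ by one merge or split.

The uniform prior is flat, with $\omega_N=1$. So is a prior that multiplies the weight by a fixed constant for each cluster. The Bell numbers satisfy $\log B_N=(1+o(1))N\log N$ and $B_{N-1}/B_N\to0$ (Moser & Wyman, 1955). Any two partitions are at most $2N$ merges and splits apart. Hence, uniformly in $c$, a flat prior satisfies
$$\varrho(c)=e^{o(N\log N)}/B_N=N^{-(1+o(1))N}.\tag{1}$$

**The fixed-size benchmark.** Let $d$ be the Bernoulli KL divergence and put $a:=d(p,q)$. For a distribution $\lambda$ on pairs, define
$$J(\lambda):=\inf_{c\ne c^*,\,p',\,q'}\sum_e\lambda_e\,d\big(\mu_e(\theta^*),\mu_e(c,p',q')\big),\qquad\Gamma^*:=\sup_\lambda J(\lambda).$$

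**Lemma 1 (Benchmark).** *If $\lambda$ gives mass $x$ to between pairs, then $J(\lambda)\le2a(1-x)/(N-M)$. Under Assumption 1, $\Gamma^*=(2a+o(1))/N$.*

**The capacity benchmark.** For $x\in[0,1]$, define
$$I(x):=\min_{r\in[q,1/2]}\big[(1-x)d(p,r)+x\,d(q,r)\big],\qquad C:=\max_xI(x),\qquad\tau_c:=1/C.$$
The function $I$ is concave, continuous in $(x,p,q)$, and positive for $x<1$. Also $I(0)=d(p,1/2)$ and $I(x)\le(1-x)a$. By the minimax theorem,
$$C=\min_{r\in[q,1/2]}\max\{d(p,r),d(q,r)\}<a.$$
If $p+q\le1$, the two divergences cross in $[q,1/2]$. Then $C$ is the Shannon capacity of the channel with output laws $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$ (Csiszár & Körner, 2011). Otherwise $C=d(p,1/2)$.

For $\tau_c<\tau<\infty$, set
$$x_\tau:=\min\{x:\tau I(x)\ge1\},\qquad\Phi(\tau):=1-x_\tau-\frac1{2a\tau},\tag{2}$$
and let $x_\infty=0$ and $\Phi(\infty)=1$. Since $1/\tau\le(1-x_\tau)a$, and $x_\tau$ is at most any maximizer of $I$,
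$$\Phi(\tau)\ge(1-x_\tau)/2\ge C/(2a)>0.\tag{3}$$

## 3 Algorithm

Algorithm 1 builds each cluster as an ordered list, called a *chain*. A new item is compared with the last two items of a chain. A reserved part of the budget goes to a single between pair.

**Races.** A *stream* is a prescribed sequence of pairs, and reading it means querying its next pair. Given a tolerance $\epsilon$, let $\ell_0:=\lceil2\epsilon^{-2}\log N\rceil$. A race takes some streams, a window $W\subseteq[0,1]$, and a length $\ell$. A stream is *live* if it has been read and the mean of its responses in this race lies in $W$. The race repeatedly applies the first applicable rule:

1. If a live stream has at least $\ell$ responses, return it.
2. If a stream is live, read it.
3. If all streams have at least $\ell_0$ responses, return "none".
4. Read a stream with the fewest responses.

At most one stream is live at a time. A race with no streams returns "none".

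**Algorithm 1: Chaining with calibration**

*Require:* budget $T$, tolerance $\epsilon$, slack $\delta\in(0,1/2)$, and $\beta\in(0,1]$, with default $\beta=1$. Set $N_0=\lfloor\beta N\rfloor$.

1. **Pilot.** Run two races with $\ell=\ell_0$, in which each stream repeats one pair. The first uses the pairs $(1,i)$, $i\ge2$, and $W=[0,1/2)$. Call its winner $e_0$ and the winner's mean $\hat q$. The second uses the pairs inside $[\lceil\log N\rceil]$ and $W=(1/2,1]$. Call its winner's mean $\hat p$. With $\hat I$ computed from $(\hat p,\hat q)$, set
$$x=\min\{y\in[\delta,1-\delta]:T\hat I(y)\ge(1+\delta)N_0\log N\},\qquad n=\Big\lfloor\frac{(1-x)T}{2N_0}\Big\rfloor,$$
taking $x=\delta$ if the set is empty.
2. **Chains.** For $i=1,\dots,N_0$, form one stream per chain. It pairs $i$ alternately with the chain's last two items, or with its only item. Race these streams with $W=[\hat p-2\epsilon,1]$ and $\ell=2n$. Append $i$ to the winning chain, or start a new chain on "none".
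3. **Ends.** Let $H$ consist of the first two and last two items of every chain. Query each pair inside $H$ another $\lceil n/\epsilon\rceil$ times.
4. **Repair.** Take each previously queried pair inside $[N_0]$. Query it until its overall empirical mean is within $2\epsilon$ of $\hat p$ if its items share a chain, and of $\hat q$ otherwise.
5. **Calibration.** Spend all remaining queries on $e_0$.

The algorithm stops if the budget runs out. It queries arbitrarily if a pilot race returns "none" or a mean in $\{0,1\}$.

**Calibration.** The status of $e_0$ is already known in the last stage. The extra queries prevent distant partitions from moving $q'$ toward $p$ to explain the positive responses.

**Tuning.** We keep $\delta$ and $\beta$ fixed and take any $\epsilon=\epsilon_N\to0$ with $M=o(\epsilon^2\log N)$. Such a sequence exists under Assumption 1. For example, $\epsilon=(\log N)^{-1/4}$ works whenever $M=o(\sqrt{\log N})$. The algorithm is not given $p$, $q$, or $M$.

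## 4 Theoretical Guarantees

The lower bounds hold for all sampling rules, including rules that depend on $\theta^*$. The first does not need Assumption 1.

**Theorem 1 (Capacity bound).** *Let $T\to\infty$ and let $c^*$ be arbitrary. Suppose that $\varrho\ge e^{-o(T)}\varrho'$ for a distribution $\varrho'$ with $\max_e\varrho'\{c\text{ joins }e\}\to0$. For every sampling rule and every deterministic set $S$ of partitions,*
$$\log\Pi_T(S)\le\log\varrho(S)+T\,I(X_T)+o_P(T).$$

Under Assumption 1 the hypothesis holds with $\varrho'$ uniform. This follows from (1), since a uniform partition joins a given pair with probability $B_{N-1}/B_N$.

Let $\mathrm{acc}(c)$ be the largest fraction of items on which $c$ and $c^*$ induce the same partition.

**Theorem 2 (Posterior error lower bound).** *Under Assumption 1, the following hold for every sampling rule and every $\xi>0$.*

*(a) If $\tau>\tau_c$, then w.h.p. $-\log(1-\alpha_T)\le(\Phi(\tau)+\xi)\,T\Gamma^*$.*

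*(b) If $\tau<\tau_c$, then w.h.p. $\alpha_T\le N^{-(1-\tau/\tau_c-\xi)N}$. Moreover, $\Pi_T\{\mathrm{acc}\ge\tau/\tau_c+\xi\}\to0$ in probability.*

**Theorem 3 (Posterior error upper bound).** *Under Assumption 1, fix $\xi>0$ and run Algorithm 1 with $\epsilon$ as in Section 3.*

*(a) If $\tau>\tau_c$, $\beta=1$, and $\delta$ is sufficiently small, then w.h.p.*
$$-\log(1-\alpha_T)\ge(\Phi(\tau)-\xi)\,T\Gamma^*.$$

*(b) If $\tau<\tau_c$, $\beta<\tau/\tau_c$, and $\delta$ is sufficiently small, then w.h.p. $\alpha_T\ge N^{-(1-\beta+\xi)N}$.*

Thus the best attainable fraction of $\Gamma^*$ is $0$ below $\tau_c$ and $\Phi(\tau)$ above it. By (3), the transition is discontinuous. For finite $\tau>\tau_c$, the optimal exponent of the posterior error in base $N$ is
$$2a\tau(1-x_\tau)-1\ge1.$$
The two losses in (2) have different sources. The term $x_\tau$ pays for calibration. The term $1/(2a\tau)$ accounts for the roughly $N$ ways to isolate one item.

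**Corollary 1 (The mode succeeds before the draw).** *Under Assumption 1, let $1/a<\tau<\tau_c$. Under every sampling rule, a posterior draw is wrong w.h.p. Yet for Algorithm 1 with $\beta=1$ and small $\delta$, w.h.p. $c^*$ is the unique posterior mode. On the same data, the posterior computed with $(p,q)$ known concentrates on $c^*$.*

**Corollary 2 (The cost of optimizing $\Gamma^*$).** *Under Assumption 1, suppose a rule's empirical allocation $\hat\lambda_T$ satisfies $J(\hat\lambda_T)\ge(1-o_P(1))\Gamma^*$. Then $\alpha_T\to0$ in probability whenever $\tau<1/d(p,1/2)$.*

If $p+q<1$, then $1/d(p,1/2)>\tau_c$. The ratio of these two constants tends to infinity as $p\downarrow1/2$ with $q$ fixed. Full proofs of all results are in the appendix.

## 5 Proof Sketch of the Posterior Error Upper Bound

Assumption 1 is in force throughout this section. A *link* is a pair of items at distance one or two in a chain.

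**Lemma 2 (Good event).** *W.h.p., $e_0$ is a between pair and $|\hat p-p|,|\hat q-q|\le\epsilon$. Suppose also that w.h.p. $2na\ge(1+\gamma)\log N$ for a fixed $\gamma>0$. Then the following hold w.h.p.*

- *(G1) The chains are the true clusters restricted to $[N_0]$.*
- *(G2) The empirical mean of $e_0$, and of every queried pair inside $[N_0]$, is within $3\epsilon$ of its true mean. All other pairs receive $o(T)$ queries in total.*
- *(G3) Each link receives at least $n$ queries in stage 2, and each pair inside $H$ at least $n/\epsilon$ in stage 3. Also $X_T=x+o(1)$.*

For a partition $c$, let $u(c)$ count the queries on within pairs that $c$ separates. Let $v(c)$ count the queries on between pairs that $c$ joins. Put
$$f(c):=\frac{u(c)}{(1-X_T)T}\in[0,1],\qquad\kappa:=\min\{d(p,1/2),d(q,1/2)\}.$$

**Lemma 3 (Marginal likelihood).** *On the good event, the following hold uniformly in $c$.*

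*(a) $\log\big(m(c)/m(c^*)\big)\le-\max\{\kappa(u+v),\ fT\,I(X_T)\}+o(T)$.*

*(b) Let $\beta=1$. For each $a'\in(\kappa,a)$ there is $\eta>0$ such that, for large $N$,*
$$u+v\le\eta T\quad\Longrightarrow\quad m(c)/m(c^*)\le O(1)\,e^{-a'u-\kappa v}.$$

Let $j(c)$ be the number of links that $c$ separates. Let $h(c)$ be the number of pairs inside $H$ on which $c$ and $c^*$ disagree.

**Lemma 4 (Counting).** *Assume (G1), fix $\gamma>0$, and let $0<z\le N^{-1/2-\gamma}$. The following hold for large $N$, with sums over partitions of $[N_0]$.*

*(a) For each partition $\pi$ of $H$, $\sum_{c:\,c|_H=\pi}z^{j(c)}\le2$.*

*(b) If $\beta=1$ and $0\le w\le z^5$, then $\sum_{c\ne c^*}z^{j(c)}w^{h(c)}\le N^{1+o(1)}z^4$.*

*(c) If $\beta=1$, then $\varrho(c)\le\omega_N^{2j(c)+h(c)}\varrho(c^*)$.*

*Sketch of Theorem 3(a).* At most about $N^{j/2}$ partitions separate $j$ links. By the choice of $x$ and Lemma 3(a), each loses a likelihood factor of about $N^{(1+\delta)j/2}$, even after refitting its parameters. This removes the distant partitions. Nearby partitions cannot move the parameters appreciably, so they pay almost $an$ per separated link. Their sum is dominated by the partitions that isolate one item, which separate four links. The posterior error is therefore about $Ne^{-4an}$.

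## 6 Numerical Examples

The table evaluates our formulas, in units of $N\log N$ queries. These are asymptotic constants, and no simulations are reported.

| $(p,q)$ | Sufficient for the mode: $1/a$ | Threshold for a draw: $\tau_c$ | Necessary for a draw under $\Gamma^*$-optimal rules |
|---|---|---|---|
| $(0.6,0.4)$ | 12.3 | 49.7 | 49.7 |
| $(0.99,0.01)$ | 0.22 | 1.57 | 1.57 |
| $(0.55,0.05)$ | 1.02 | 5.91 | 199.7 |

The first row uses the noise levels of the synthetic experiments in Anonymous (2027). There the attainable fraction of $\Gamma^*$ jumps from $0$ to about $0.876$. In the last row, optimizing $\Gamma^*$ multiplies the required budget by more than $33$.

## 7 Comparison to Related Works

The closest work is Anonymous (2027), whose model, priors, and error criterion we use. Our results are consistent with its fixed-$N$ theorems. They show when its exponent survives for growing $N$, and that the merge/split alternatives of Teo et al. (2026) do not determine the threshold.

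Patron et al. (2026) observe that each query reduces the expected posterior entropy by at most the channel capacity. That bound averages over the prior, under which our instances have negligible mass. Theorem 1 holds at each instance, depends on the allocation, and applies to learners that know the truth. Its proof combines two classical ideas. One is the separate treatment of the posterior's numerator and denominator (Schwartz, 1965). The other is the comparison with an i.i.d. output law used in strong converses (Wolfowitz, 1978).

Posterior concentration in passively observed block models is studied by Geng et al. (2019) and van Waaij & Kleijn (2020). It is known that uniform priors favor many clusters (Casella et al., 2014; Peixoto, 2017), and that nuisance parameters can distort Bayesian active learning (Sloman et al., 2023). We quantify the joint cost of these effects under the best adaptive design. To our knowledge, no earlier work gives this threshold or the exponent (2).

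The algorithm inserts items by sequential tests, as do Chen et al. (2023). Its races resemble the biased-coin search of Chandrasekaran & Karp (2014). Its chains are a variant of the squared cycles of Harary (1962).

## 8 Conclusions and Future Work

For flat priors and between $2$ and $o(\log N)$ clusters, we determined the optimal posterior behavior on both sides of the threshold $N\log N/C$. The threshold is a limit on this posterior. Corollary 1 shows that the partition itself can be recovered sooner. We have not analyzed the critical window at $\tau_c$, true partitions with more clusters, or optimal designs for priors that are not flat, such as the Chinese restaurant process.

## AI use statement

This manuscript, including its proofs, was produced by an AI system.

## A Proof of the Posterior Error Lower Bound

Let $V$ be the set of items in nonsingleton clusters, so that $N-M\le|V|\le N$. For $i\in V$, let $c_i$ be obtained from $c^*$ by isolating $i$. A partition occurs at most twice among the $c_i$.

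Under any sampling rule, the following sums are martingales with variance at most $T/4$. Hence
$$\sum_{t:\,e_t\text{ within}}(Y_t-p)=o_P(T),\qquad\sum_{t:\,e_t\text{ between}}(Y_t-q)=o_P(T).\tag{4}$$

### A.1 The benchmark (Lemma 1)

A within pair is separated by $c_i$ for exactly two values of $i$. The average divergence of the alternatives $(c_i,p,q)$ is therefore $2a(1-x)/|V|$. This proves the upper bounds.

For the lower bound, fix $x\in(0,1)$. Choose a cycle through each nonsingleton cluster, using a doubled pair for a cluster of size two. Give each cycle edge weight $(1-x)/N$. Choose one pair of items for each pair of clusters, and spread the remaining weight, at least $x$, equally over them.

An alternative that separates no within pair merges two clusters. Its divergence is at least $x\,d(q,1/2)/M^2\gg1/N$. Any other alternative separates at least two cycle edges, so its divergence is at least
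$$\frac{2(1-x)}N\,d(p,q')+x\min\{d(q,q'),d(q,1/2)\}.$$
Fix a small $\eta>0$. If $|q'-q|>\eta$, the second term is bounded below by a positive constant. Otherwise the first is at least $2(1-x)(a-O(\eta))/N$. Let $N\to\infty$, and then $\eta,x\to0$. ∎

### A.2 Proof of Theorem 1

*Step 1: a single coin.* Let $L^0(r):=\prod_tr^{Y_t}(1-r)^{1-Y_t}$. By (4), uniformly over $r\in[q,1/2]$,
$$\log\frac{L(\theta^*)}{L^0(r)}=T\big[(1-X_T)d(p,r)+X_T\,d(q,r)\big]+o_P(T).$$

*Step 2: the denominator.* Fix the data and take $(p',r)\in[1/2,p]\times[q,1/2]$. The difference between $\log L(c,p',r)$ and $\log L^0(r)$ is at most a constant times the number of queries whose pair $c$ joins. For $c\sim\varrho'$, this number has mean $o(T)$, uniformly over the data. Jensen's inequality gives
$$\sum_c\varrho(c)L(c,p',r)\ge e^{-o(T)}\sum_c\varrho'(c)L(c,p',r)\ge e^{-o(T)}L^0(r).$$
Integrate over $p'\in(1/2,p)$ and over an interval of length $1/T$ in $[q,1/2]$ containing the minimizer in $I(X_T)$. On this interval $\log L^0$ varies by $O(1)$. Thus
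$$\sum_c\varrho(c)m(c)\ge L(\theta^*)\exp\{-T\,I(X_T)-o_P(T)\}.$$

*Step 3: the numerator.* For fixed $\theta$, the ratio $L(\theta)/L(\theta^*)$ is a product of factors with conditional mean one. Hence $\sum_{c\in S}\varrho(c)m(c)/L(\theta^*)$ has mean $\varrho(S)$. By Markov's inequality, it is at most $T\varrho(S)$ with probability at least $1-1/T$. Divide by the bound of Step 2. ∎

### A.3 Proof of Theorem 2 and Corollary 2

*Step 1: below the threshold.* Theorem 1, (1), and $I\le C$ give
$$\log\alpha_T\le-(1-\tau C-o_P(1))N\log N.$$
At most $2^NN^{(1-s)N}$ partitions have accuracy at least $s$: choose the agreeing items, and then place each other item in one of at most $N$ ways. Their prior mass is at most $N^{-(s-o(1))N}$. Theorem 1 with $s=\tau C+\xi$ completes the proof of (b).

*Step 2: the response parameters.* Let $\Pi^*$ be the posterior of $(p',q')$ given $c=c^*$. Let $U$ be a box of small half-width $\eta$ around $(p,q)$. We claim that $1/\Pi^*(U)=O_P(1)$.

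Realize the responses to within pairs, in their order of appearance, as a prefix of one i.i.d. $\mathrm{Bernoulli}(p)$ sequence. The posterior mass of $[p-\eta,p+\eta]$ after $k$ entries is positive for all $k\ge0$ and tends to one almost surely. Its infimum over $k$ is therefore a positive random variable whose law does not depend on $N$ or on the rule. The same holds for $q$. Since $\Pi^*$ is a product measure, the claim follows.

*Step 3: isolating one item.* Let $\Lambda_i(p',q')$ be the sum of
$$Y_t\log\frac{p'}{q'}+(1-Y_t)\log\frac{1-p'}{1-q'}$$
over queries on within pairs containing $i$. Then $m(c_i)/m(c^*)=\mathbb E_{\Pi^*}e^{-\Lambda_i}$. Each such query occurs in two of the sums, so (4) gives
$$\sup_U\sum_{i\in V}\Lambda_i\le2T\big[(1-X_T)a+O(\eta)+o_P(1)\big].$$
By flatness and the arithmetic–geometric mean inequality,
$$\frac{1-\alpha_T}{\alpha_T}\ge\frac{\Pi^*(U)\,|V|}{2\omega_N}\exp\Big\{-\frac{2T}{|V|}\big[(1-X_T)a+O(\eta)+o_P(1)\big]\Big\}.$$
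Since $\eta$ is arbitrary, for every $\tau\in(0,\infty]$ we obtain
$$\log\frac{\alpha_T}{1-\alpha_T}\le\frac{2aT}N\Big[1-X_T-\frac1{2a\tau}+o_P(1)\Big].\tag{5}$$

*Step 4: combining the constraints.* Let $\tau>\tau_c$. The event $X_T\le x_\tau-\xi/2$ is possible only for finite $\tau$. On it, $\tau I(X_T)$ is at most a constant less than one. Theorem 1 then gives $\alpha_T\le1/2$, outside an event of vanishing probability.

On the complementary event, the bracket in (5) is at most $\Phi(\tau)+\xi/2+o_P(1)$. In both cases use
$$-\log(1-\alpha_T)\le\log2+\max\Big\{0,\log\frac{\alpha_T}{1-\alpha_T}\Big\}.$$
Lemma 1, (3), and $T/N\to\infty$ now give (a).

For Corollary 2, Lemma 1 forces $X_T=o_P(1)$. Theorem 1 then gives $\log\alpha_T\le-(1-\tau I(0)-o_P(1))N\log N$, and $I(0)=d(p,1/2)$. ∎

## B Proof of the Posterior Error Upper Bound

### B.1 The good event (Lemma 2)

We analyze stages 1–4 without the budget cap and then check that they fit within it.

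*Step 1: settling times.* Let $\bar Y_k$ be the prefix means of an i.i.d. $\mathrm{Bernoulli}(\mu)$ sequence. For $\mu<y<1$, the maximal inequality for the likelihood-ratio martingale gives
$$\mathbb P(\exists k'\ge k:\bar Y_{k'}\ge y)\le e^{-k\,d(y,\mu)},\tag{6}$$
and similarly for the lower tail. Define the *settling time* $R$ as the least $k\ge1$ such that $|\bar Y_{k'}-\mu|\le\epsilon$ for all $k'\ge k$. By (6) and Pinsker's inequality, $\mathbb P(R>k)\le2e^{-2k\epsilon^2}$. Hence
$$\mathbb ER=O(\epsilon^{-2}),\qquad\mathbb P(R>\ell_0)\le2N^{-4}.$$
Only $O(NM)$ sequences occur below, so w.h.p. all of them settle by $\ell_0$.

*Step 2: one race.* Suppose each stream $s$ has i.i.d. responses, with mean $\mu_s$ and settling time $R_s\le\ell_0$. Suppose each interval $[\mu_s-\epsilon,\mu_s+\epsilon]$ is either contained in $W$ or disjoint from it. Call $s$ *matching* in the first case. If a matching stream exists, the race cannot return "none".

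Let $R_*$ be the settling time of a fixed matching stream, or $\ell_0$ if there is none. Rule 4 reads a stream only when it has fewer than $R_*$ responses. Rule 2 reads $s$ after its settling time only if $s$ is matching, and such a stream stays live until it is returned. The cost of the race is therefore at most
$$\ell+\sum_s(R_s+R_*).\tag{7}$$

*Step 3: the pilot.* Since $M\ge2$, some pair $(1,i)$ is a between pair. Since $M<\lceil\log N\rceil$ for large $N$, the second race contains a within pair. Both races thus have matching streams. A nonmatching stream with at least $\ell_0$ responses is not live. Both winners are therefore matching and have $\epsilon$-accurate means.

*Step 4: the chains.* Condition on a successful pilot with $2na\ge(1+\gamma)\log N$. For large $N$,
$$[p-\epsilon,p+\epsilon]\subseteq W\subseteq[p-3\epsilon,1].$$
While the chains are correct, each stream is i.i.d. given the past, and only the new item's own chain can be matching. By (6), a given wrong stream is returned with probability at most
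$$e^{-2n\,d(p-3\epsilon,q)}\le N^{-1-\gamma/2}.$$
A union bound over at most $NM$ streams, together with Step 2, proves (G1).

*Step 5: the cost.* At most $M$ races have no matching stream. By (7) and Markov's inequality, stages 1 and 2 cost at most
$$2nN_0+O_P(NM\epsilon^{-2}+M^2\ell_0)\le(1-x)T+o_P(T).$$
Since $|H|\le4M$, stage 3 costs $O(M^2n/\epsilon)=o(T)$.

Under (G1), all queried pairs lie in a deterministic set of $O(NM)$ pairs. Realize all responses of each such pair as one i.i.d. sequence. Its repair ends no later than its settling time, so stage 4 costs $O_P(NM\epsilon^{-2})=o_P(T)$. Since $x\ge\delta$, the budget suffices.

*Step 6: conclusions.* Repaired means are within $3\epsilon$ of the truth. The pair $e_0$ has at least $\ell_0$ responses, so it remains accurate in stage 5. Other pairs outside $[N_0]$ are queried only in the pilot. This proves (G2).

A winning stream in stage 2 has at least $2n$ responses, giving at least $n$ to each of its links. Within pairs receive at least $2n(N_0-M)=(1-x-o(1))T$ queries, and $e_0$ receives at least $(x-o(1))T$. This proves (G3). ∎

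### B.2 Marginal likelihood (Lemma 3)

A partition divides the responses into two pools, according to whether it joins the queried pair.

*Part (a).* Integrating over a box of side $1/T$ at $(p,q)$ gives $m(c^*)\ge L(\theta^*)e^{-O(\log T)}$. Also $m(c)\le\sup_{p',q'}L(c,p',q')$.

Discard the $o(T)$ queries on pairs whose means are not controlled by (G2). This can only increase the supremum. It changes $\log L(\theta^*)$ and all query counts by $o(T)$.

Every nonempty pool now has mean in $[q-3\epsilon,p+3\epsilon]$. The supremum may thus be taken over $[1/2,p+3\epsilon]\times[q-3\epsilon,1/2]$. Restrict it to $\mathcal R:=[1/2,p]\times[q,1/2]$ and replace each pair's empirical mean by its true mean. These steps change the log likelihoods by $O(\epsilon T)$. Dropping the nonnegative term involving $d(p,p')$ gives
$$\log\frac{m(c^*)}{m(c)}\ge\min_{\mathcal R}\big[u\,d(p,q')+v\,d(q,p')+(X_TT-v)\,d(q,q')\big]-o(T).$$

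On $\mathcal R$, both $d(p,q')$ and $d(q,p')$ are at least $\kappa$, so the bracket is at least $\kappa(u+v)$. Also $d(q,p')\ge d(q,q')$ on $\mathcal R$. Since $f\le1$, the bracket is then at least
$$u\,d(p,q')+X_TT\,d(q,q')\ge fT\big[(1-X_T)d(p,q')+X_T\,d(q,q')\big]\ge fT\,I(X_T).$$

*Part (b).* For large $N$, $X_T\in[\delta/2,1-\delta/2]$. If $u+v\le\eta T$ with $\eta<\delta/4$, both pools of $c$ have at least $\delta T/4$ responses. By (G2), their means $p_c,q_c$ are within $O(\epsilon+\eta/\delta)$ of $p,q$.

Consider a pool of size $k$ whose mean $r$ lies in a fixed compact subset of its open half-interval. Its integrated likelihood is its maximum likelihood times $2\int e^{-k\,d(r,y)}dy=\Theta(k^{-1/2})$. For small $\eta$, it follows that $m(c)=\Theta(L(c,p_c,q_c)/T)$, and likewise $m(c^*)=\Theta(\max L(c^*,\cdot,\cdot)/T)$. Therefore
$$\frac{m(c)}{m(c^*)}\le O(1)\,\frac{L(c,p_c,q_c)}{L(c^*,p_c,q_c)}.$$

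Only pairs on which $c$ and $c^*$ disagree contribute to this ratio. By (G2), a separated within pair contributes $-a+O(\epsilon+\eta/\delta)$ per query to its logarithm. A joined between pair contributes $-d(q,p)+O(\epsilon+\eta/\delta)$ per query. Since $a'<a$ and $\kappa<d(q,p)$, a small $\eta$ gives the claim. ∎

### B.3 Counting (Lemma 4)

Fix $\pi$, and let $A_j$ be the number of partitions with $c|_H=\pi$ and $j(c)=j$. Call a link *cut* if $c$ separates it. The *backward links* of an item go to its predecessors in the chain.

*Step 1: encoding the cut links.* Mark an item if one of its backward links is cut. A *run* is a maximal sequence of consecutive marked items in a chain.

Suppose a run starts at an item $i\notin H$. Its predecessor is unmarked, so the two predecessors of $i$ share a block of $c$. Hence both backward links of $i$ are cut. The successor of $i$ cannot share a block with both $i$ and its predecessor, so it also has a cut backward link. The run thus accounts for at least three cut links, and at most $j/3$ runs start outside $H$.

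The starts inside $H$ can be chosen in at most $(|H|+1)^j$ ways. Given all starts, the cut links are determined by a word of length $j$ over seven letters. To form it, list the marked items in order. Record for each its nonempty set of cut backward links and whether it starts a run, and pad with blanks.

*Step 2: recovering the partition.* Given $\pi$ and the cut links, process the items outside $H$ in chain order. An item with an uncut backward link has its block determined. At most $k:=\lfloor j/2\rfloor\le N$ items have both backward links cut. Each of these joins the block of an item of $H$, joins the block of an earlier such item, or opens a new block. This gives at most $(|H|+k)^k\le(|H|+1)^kk^k$ possibilities, with $0^0=1$. Therefore
$$A_j\le\big[7(|H|+1)^2\big]^j\,k^k\sum_{g\le j/3}\binom Ng.$$
Put $K:=7e(4M+1)^2=N^{o(1)}$. Using $\sum_{g\le k}\binom Ng\le(eN/k)^k$ for $k\ge1$, we get
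$$A_j\le K^jN^{j/2}\ \text{ for all }j,\qquad A_j\le N^{\lfloor j/3\rfloor+o(1)}\ \text{ for fixed }j.\tag{8}$$
The first bound gives $\sum_jA_jz^j\le\sum_j(KN^{-\gamma})^j\le2$, proving (a).

*Step 3: the leading term.* A partition of $H$ is determined by the pairs on which it disagrees with $c^*$. By (a), the terms of (b) with $h\ge1$ therefore total at most
$$2\big[(1+w)^{|H|^2}-1\big]=O(|H|^2z^5)=o(z^4).$$

If $h=0$ and $c\ne c^*$, some chain has an item outside the block containing that chain's ends. The first such item has two cut backward links, and the last has two cut forward links. These links are distinct, so $j\ge4$.

Let $j_0:=\lceil4+1/\gamma\rceil$. For $4\le j<j_0$, the second bound in (8) gives
$$A_jz^j\le N^{\lfloor j/3\rfloor-(j-4)/2+o(1)}z^4\le N^{1+o(1)}z^4.$$
The remaining terms total at most
$$2(KN^{1/2}z)^{j_0}\le2K^{j_0}N^{2-\gamma(j_0-4)}z^4\le N^{1+o(1)}z^4.$$
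This proves (b).

*Step 4: the prior.* Deleting the cut links leaves at most $M+j$ components of the link graph. They form a common refinement of $c^*$ and $c$, reached from $c^*$ by at most $j$ splits. The first items of the $M$ chains occupy at least $M-h$ blocks of $c$. Thus at most $j+h$ merges lead from the refinement to $c$. Flatness gives (c). ∎

### B.4 Proof of Theorem 3

*Step 1: the budget split.* In both parts there is $y\in(0,1)$ with $\tau I(y)>\beta$. In (a), concavity and continuity of $I$ let us also require $y\le x_\tau+\xi/2$. Take
$$\delta<\min\{y,\ 1-y,\ \tau I(y)/\beta-1\}.$$
After a successful pilot, $\hat I/I\to1$ uniformly on $[\delta,1-\delta]$. Hence $y$ is feasible in stage 1, and
$$x\le y,\qquad T\,I(x)\ge(1+\delta-o(1))N_0\log N.$$
Since $I(x)\le(1-x)a$, it follows that
$$2na\ge(1+\delta-o(1))\log N.\tag{9}$$
Lemma 2 applies, and we work on its good event. By (G3), $f(c)\ge(1-o(1))j(c)/(2N_0)$ and $I(X_T)=(1+o(1))I(x)$. Therefore
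$$f(c)\,T\,I(X_T)\ge(1+\delta-o(1))\,\frac{j(c)}2\log N.\tag{10}$$

*Step 2: part (b).* Each partition of $[N_0]$ has at most $N^{N-N_0}$ extensions to $[N]$, and $H$ has at most $2^{|H|^2}=e^{o(T)}$ partitions. Combine (1), Lemma 3(a), (10), and Lemma 4(a) with $z=N^{-1/2-\delta/4}$. This gives
$$\frac1{\alpha_T}=\sum_c\frac{\varrho(c)m(c)}{\varrho(c^*)m(c^*)}\le e^{o(T)}N^{N-N_0}=N^{(1-\beta+o(1))N},$$
which proves (b).

From now on $\beta=1$. Fix $a'\in(\kappa,a)$ with $(a'/a)(1+\delta)>1+\delta/2$, and take $\eta$ from Lemma 3(b). Call $c$ *near* if $u+v\le\eta T$, and *far* otherwise.

*Step 3: far partitions.* Bound the maximum in Lemma 3(a) from below by the average of its two terms with weights $\delta/4$ and $1-\delta/4$. Since $(1-\delta/4)(1+\delta)>1+\delta/2$, (10) gives
$$m(c)/m(c^*)\le e^{-\delta\kappa\eta T/4+o(T)}N^{-(1/2+\delta/4)j(c)}.$$
Apply Lemma 4(c), and then Lemma 4(a) with $z=\omega_N^2N^{-1/2-\delta/4}$. The total posterior odds of the far partitions against $c^*$ are at most
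$$2(2\omega_N)^{|H|^2}e^{-\delta\kappa\eta T/4+o(T)}=e^{-\Omega(T)}.$$

*Step 4: near partitions.* Stages 2 and 3 use different queries, so (G3) gives $a'u+\kappa v\ge a'nj+\kappa hn/\epsilon$. By Lemmas 3(b) and 4(c),
$$\frac{\Pi_T(c)}{\Pi_T(c^*)}\le O(1)\,z^{j(c)}w^{h(c)},\qquad z:=\omega_N^2e^{-a'n},\quad w:=\omega_Ne^{-\kappa n/\epsilon}.\tag{11}$$
For large $N$, (9) gives $z\le N^{-1/2-\delta/4}$, and $\epsilon\to0$ gives $w\le z^5$. Lemma 4(b) and Step 3 yield
$$1-\alpha_T\le N^{1+o(1)}e^{-4a'n}+e^{-\Omega(T)}.$$
The second term is negligible because $n=O(T/N)$. Hence
$$-\log(1-\alpha_T)\ge\frac{2aT}N\Big[\frac{a'}a(1-x)-\frac1{2a\tau}-o(1)\Big].$$
Use $x\le x_\tau+\xi/2$, take $a'$ close to $a$, and apply Lemma 1. This proves (a). ∎

### B.5 Proof of Corollary 1

The failure of a posterior draw follows from Theorem 2(b).

Since $\tau<\tau_c$, w.h.p. the set in stage 1 is empty and $x=\delta$. Choose $\delta$ and $a'\in(\kappa,a)$ with $(1-\delta)\tau a'>1$. Then Lemma 2 applies. The quantities in (11) satisfy $z\le N^{-1/2-\gamma}$ for some $\gamma>0$, and $w\le z^5$.

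A near partition $c\ne c^*$ has $j+h\ge1$, so its odds against $c^*$ are $o(1)$ by (11). A far partition has odds at most $e^{-\kappa\eta T+o(T)}$, by Lemma 3(a) and (1). Both bounds are uniform in $c$, so $c^*$ is the unique mode.

With $(p,q)$ known, (G2) gives $L(c,p,q)/L(\theta^*)\le e^{-a'u-\kappa v}$ for every $c$. The bound (11) then holds for all partitions. By Lemma 4(b), the posterior error is at most $N^{1+o(1)}z^4\to0$. ∎
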